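# MONOTONICITY OF CONTINUOUS MAPPINGS VIA MINIMAL CONVEX MAJORANTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chieu and Trang proved that a norm-to-weak* continuous mapping from an Asplund space into its dual is monotone if its Fréchet coderivative is positive semi-definite, and that the converse holds if the mapping is locally Lipschitz or the space is Hilbert. We give an elementary proof of the whole theorem, starting from the definition of an Asplund space. A short argument with a minimal convex majorant replaces the approximate mean value theorem, together with the fuzzy sum rule, separable reduction and smooth renorming behind it. Both cases of the converse follow from one inequality.

*Key words and phrases:* Monotonicity, Coderivative, Asplund space, Convex majorant, Variational principle.

## 1. Introduction

Monotonicity is a global property, and it is useful to be able to test it pointwise. For differentiable mappings of $\mathbb R^n$ the test is positive semi-definiteness of the Jacobian; see [16, Proposition 12.3]. Chieu and Trang [3, Theorem 3.1] extended it, by means of the *Fréchet coderivative*, to norm-to-weak* continuous mappings $f:X\to X^*$ on an Asplund space $X$. Their condition is sufficient for monotonicity, and it is necessary when $f$ is locally Lipschitz or $X$ is a Hilbert space.

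The sufficiency proof in [3], modelled on [1], is a short deduction from a deep result, the approximate mean value theorem of Mordukhovich and Shao [12, Theorem 8.2]. That theorem rests on Ekeland's principle and Fabian's fuzzy sum rule [7]; see [11, Theorem 3.49]. The proofs of the sum rule known to us require, in turn, a reduction to separable subspaces, a Fréchet smooth renorming of those subspaces, and a smooth variational principle. All three remain in the simplified treatment of Cúth and Fabian [4]. The recent survey [8, Section 2] describes the same route to the existence of Fréchet subgradients. The later set-valued criterion in Hilbert spaces [2, Theorem 3.2] also depends on a nonsmooth mean value inequality.

Our main purpose is to *prove sufficiency without any subdifferential calculus for nonconvex functions.* We use only basic facts about convex functions, Zorn's lemma, Baire's theorem and Ekeland's principle. The idea is to take a minimal convex majorant of a function and to lower it at a point where it is Fréchet differentiable. By minimality the lowered function is no longer a majorant, and it can be arranged to have almost constant slope wherever it has moved. This produces an almost smooth point of contact, and Baire's theorem turns it into a smooth one.

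For necessity, [3] gives two separate arguments. The Hilbert space one follows Poliquin and Rockafellar [15] and uses maximal monotonicity, the Minty parametrization, a change of variables for normal cones and a scalarization formula. Our second purpose is to *obtain both cases from a single inequality.* The Hilbert case then needs only the solvability of $x+f(x)=v$, whose short known proof we include.

Several ingredients are borrowed. The passage to the scalar function $\langle f(\cdot),b-a\rangle$ comes from [1, 3], and penalization around a segment is familiar from Zagrodny [18]. Applying Baire's theorem to a space of perturbations is the method of Deville, Godefroy and Zizler [5], who assume a smooth bump function. Minimal convex majorants were studied by Gorokhovik [9], and our lowering step is a version for functions of removing a small weak* slice, as in Namioka and Phelps [13]. The closest statement to Lemma 3.2 that we know is the subdifferential variational principle in [11, Section 2.3], which is obtained through separable reduction. The contribution here is the direct proof, which we have not seen elsewhere.

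Section 2 fixes the notation and lists the classical facts that we use. Section 3 contains the theorem and its proof.

## 2. Preliminaries

Throughout, $X$ is a real Banach space with dual $X^*$, and $B(x,r)$ is the closed ball with center $x$ and radius $r$. We put $\inf\emptyset=+\infty$.

A mapping $f:X\to X^*$ is *monotone* if $\langle f(b)-f(a),b-a\rangle\ge0$ for all $a,b\in X$. For $x\in X$ and $u\in X\subset X^{**}$, the *Fréchet coderivative* $\widehat D^*f(x)(u)$ consists of those $u^*\in X^*$ for which $(u^*,-u)$ is a Fréchet normal to the graph of $f$ at $(x,f(x))$. Explicitly, with $k=f(x+h)-f(x)$, this means that

$$
\langle u^*,h\rangle-\langle k,u\rangle\le o(\|h\|+\|k\|)\quad\text{as }\ \|h\|+\|k\|\to0. \tag{2.1}
$$

The space $X$ is *Asplund* if every continuous convex function on an open convex subset of $X$ is Fréchet differentiable on a dense subset of its domain; see [14].

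We need two elementary facts of convex analysis. First, a bounded convex function $p$ on an open ball is continuous, and at each point $x$ it is *supported* by a continuous affine function $\ell$, that is, $\ell\le p$ and $\ell(x)=p(x)$. The slope $\nabla\ell$ is then called a *subgradient* of $p$ at $x$. Second, if $\Phi$ is a function on a Hilbert space and $\Phi-\frac12\|\cdot\|^2$ is proper, convex and lower semicontinuous (l.s.c.), then $\Phi$ has a minimizer $\zeta$, and

$$
\Phi(\xi)\ge\Phi(\zeta)+\tfrac12\|\xi-\zeta\|^2\quad\text{for all }\xi. \tag{2.2}
$$

Ekeland's principle is used in the following form.

**Theorem 2.1** (see [6]). *Let $D\subset X$ be closed, let $\varphi:D\to\mathbb R$ be l.s.c. and bounded below, and let $x_0\in D$ and $\delta>0$. Then there is $y\in D$ such that $\varphi(y)\le\varphi(x_0)$ and $\varphi(y)\le\varphi(x)+\delta\|x-y\|$ for all $x\in D$.*

## 3. Convex Majorants and Monotonicity

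We prove the following result.

**Theorem 3.1** (Chieu and Trang [3, Theorem 3.1]). *For a norm-to-weak\* continuous mapping $f:X\to X^*$ on an Asplund space $X$, consider the statements:*

(i) $\langle u^*,u\rangle\ge0$ *whenever $x,u\in X$ and $u^*\in\widehat D^*f(x)(u)$;*

(ii) *$f$ is monotone.*

*Then* (i) *implies* (ii). *If $f$ is locally Lipschitz or $X$ is a Hilbert space, the two statements are equivalent.*

Each implication uses one lemma. In the first, the perturbation is required to be differentiable only at the minimum point, which is why no smooth norm is needed.

**Lemma 3.2.** *Let $\Omega$ be an open ball in an Asplund space $X$, let $D\subset\Omega$ be nonempty and closed in $X$, and let $g:D\to\mathbb R$ be l.s.c. and bounded below. Let $P$ be the complete metric space of bounded convex functions on $\Omega$, with the uniform distance. Then for every $p$ in a dense subset of $P$, the function $g+p$ attains its minimum over $D$ at a point where $p$ is Fréchet differentiable.*

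*Proof.* For $\varepsilon>0$, let $P_\varepsilon$ be the set of $p\in P$ for which there is a ball $B(y,2r)\subset\Omega$, with $0<r<\varepsilon$, such that

$$
\inf_{D\setminus B(y,r)}(g+p)>\inf_D(g+p), \tag{3.1}
$$

$$
\sup_{x\in B(y,r),\ \|h\|\le r}\big[p(x+h)+p(x-h)-2p(x)\big]<\varepsilon r. \tag{3.2}
$$

Both inequalities survive small uniform changes of $p$, so $P_\varepsilon$ is open. Steps 1–3 show that it is dense. Fix $p\in P$ and $0<\delta<\varepsilon/6$. After adding a constant to $g$, we may assume that $\inf_D(g+p)=0$.

*Step 1. A minimal majorant of $-g$.* The family

$$
Q=\{q\in P\mid p-\delta\le q\le p\ \text{ on }\Omega,\quad g+q\ge0\ \text{ on }D\}
$$

contains $p$ and the pointwise infimum of each of its nonempty chains. By Zorn's lemma it has a minimal element $q$. The open set $\{q>p-\delta\}$ is nonempty, since it contains every point of $D$ at which $g+p<\delta$. As $X$ is Asplund, $q$ has a Fréchet derivative $z^*$ at some point $z$ of this set.

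*Step 2. Lowering the majorant.* Let $A$ be the set of continuous affine functions $\ell$ with $\ell\le q$ on $\Omega$ and $\|\nabla\ell-z^*\|>\delta$. Put

$$
\tilde q=\max\Big\{p-\delta,\ \sup_{\ell\in A}\ell\Big\},\qquad V=\{x\in\Omega\mid\tilde q(x)<q(x)\}.
$$

Then $\tilde q$ is convex and $p-\delta\le\tilde q\le q$, so $\tilde q\in P$ and $V$ is open. We claim that

$$
z\in V,\quad\text{and}\quad\tilde q-z^*\ \text{ is $\delta$-Lipschitz on }V. \tag{3.3}
$$

Choose $s>0$ such that $q(z+h)\le q(z)+\langle z^*,h\rangle+\delta s/2$ for $\|h\|\le s$. For such $h$ and any $\ell\in A$,

$$
\ell(z)+\langle\nabla\ell-z^*,h\rangle\le q(z)+\delta s/2.
$$

Taking the supremum over $h$ gives $\ell(z)\le q(z)-\delta s/2$. Since also $p(z)-\delta<q(z)$, we have $z\in V$.

Now let $x\in V$, and let $\ell_0$ and $\ell_1$ support $\tilde q$ and $q$, respectively, at $x$. If $\|\nabla\ell_0-z^*\|>\delta$, then for small $t>0$ the function $(1-t)\ell_0+t\ell_1$ belongs to $A$ and exceeds $\tilde q$ at $x$, which is impossible. So all subgradients of $\tilde q$ at points of $V$ lie within $\delta$ of $z^*$, and (3.3) follows.

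*Step 3. A point of contact.* Since $\tilde q\le q$ and $\tilde q\ne q$, minimality gives $\tilde q\notin Q$. Thus $g+\tilde q$ is negative somewhere on $D$. Theorem 2.1 provides $y\in D$ with $(g+\tilde q)(y)<0$ such that the function $\tilde p=\tilde q+2\delta\|\cdot-y\|$ satisfies

$$
(g+\tilde p)(x)\ge(g+\tilde p)(y)+\delta\|x-y\|\quad\text{for all }x\in D. \tag{3.4}
$$

Because $(g+q)(y)\ge0$, the point $y$ lies in $V$. Take $r\in(0,\varepsilon)$ with $B(y,2r)\subset V$. By (3.4), $\tilde p$ satisfies (3.1). By (3.3), $\tilde p-z^*$ is $3\delta$-Lipschitz on $B(y,2r)$, so for $\tilde p$ the supremum in (3.2) is at most $6\delta r<\varepsilon r$. Hence $\tilde p\in P_\varepsilon$. Since $|\tilde p-p|\le\delta(1+2\operatorname{diam}\Omega)$ and $\delta$ can be arbitrarily small, $P_\varepsilon$ is dense.

*Step 4. Conclusion.* By Baire's theorem, $\bigcap_nP_{1/n}$ is dense in $P$. Let $p$ belong to this set, with corresponding balls $B_n=B(y_n,r_n)$. By (3.1), a minimizing sequence for $g+p$ eventually stays in each $B_n$. It therefore converges to a point $x\in D\cap\bigcap_nB_n$, which is a minimizer by lower semicontinuity.

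Take a subgradient $x^*$ of $p$ at $x$ and put $R(h)=p(x+h)-p(x)-\langle x^*,h\rangle$. By (3.2),

$$
0\le R(h)\le R(h)+R(-h)<r_n/n\quad\text{for }\|h\|\le r_n.
$$

As $R$ is convex and $R(0)=0$, it follows that $0\le R(h)\le\|h\|/n$ for $\|h\|\le r_n$. Thus $p$ is Fréchet differentiable at $x$. ∎

The second lemma is Minty's theorem [10] for continuous mappings. We reproduce, in this special case, the argument of Simons and Zălinescu [17] based on the Fitzpatrick function.

**Lemma 3.3.** *If $X$ is a Hilbert space and $f:X\to X$ is monotone and norm-to-weak continuous, then the equation $x+f(x)=v$ has a solution for every $v\in X$.*

*Proof.* Replacing $f$ by $f-v$, we may take $v=0$. On $X\times X$ define

$$
\Phi(x,w)=\tfrac12\|x+w\|^2+\sup_{y\in X}\langle w-f(y),y-x\rangle.
$$

The supremum is nonnegative (take $y=x$), and by monotonicity it vanishes when $w=f(x)$. Expanding shows that $\Phi(x,w)-\frac12\|x\|^2-\frac12\|w\|^2$ is a supremum of continuous affine functions. So $\Phi$ has a minimizer $(x,w)$, and (2.2) with $\xi=(y,f(y))$ gives

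$$
\|y+f(y)\|^2\ge\|x+w\|^2+\|y-x\|^2+\|f(y)-w\|^2.
$$

Equivalently, $\langle f(y)+x,y+w\rangle\ge\|x+w\|^2$ for all $y\in X$. The choice $y=-w$ yields $w=-x$. The choice $y=x+th$ with $t\downarrow0$ then yields $\langle f(x)+x,h\rangle\ge0$ for every $h$. Hence $x+f(x)=0$. ∎

*Proof of Theorem 3.1.* (i) $\Rightarrow$ (ii): Suppose that $\langle f(b)-f(a),b-a\rangle<0$ for some $a,b\in X$. Put

$$
u=b-a,\qquad g=\langle f(\cdot),u\rangle,\qquad c=\tfrac13\big(g(a)-g(b)\big)>0.
$$

Since $g$ is continuous and $[a,b]$ is compact, there is $\rho\in(0,1)$ such that $g$ is bounded below on the closed set $D=[a,b]+B(0,\rho)$ and

$$
g(a+tu+w)>g(a)-c\quad\text{whenever }0\le t\le\rho,\ \|w\|\le\rho. \tag{3.5}
$$

Choose $K$ with $K\rho>g(a)-\inf_Dg$ and consider the convex function

$$
p_0(x)=\min_{0\le t\le1}\big(ct+K\|x-a-tu\|\big).
$$

Apply Lemma 3.2 on an open ball $\Omega$ containing $D$ and $D-\rho u$. We obtain a convex function $p$ with $|p-p_0|<c\rho/2$ on $\Omega$, and a minimizer $x$ of $g+p$ over $D$ at which $p$ is Fréchet differentiable.

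Write $x=a+tu+w$, where $t$ attains the minimum defining $p_0(x)$. Comparing $x$ with $b$ and using $p_0(b)\le c$, we get

$$
g(x)+ct+K\|w\|\le g(b)+c+c\rho<g(a)-c.
$$

The choice of $K$ forces $\|w\|<\rho$, and then (3.5) forces $t>\rho$.

Put $u^*=-\nabla p(x)$. Since $\|w\|<\rho$, the point $x$ is interior to $D$. So for small $h$,

$$
\langle f(x+h)-f(x),u\rangle\ge p(x)-p(x+h)=\langle u^*,h\rangle+o(\|h\|),
$$

and (2.1) shows that $u^*\in\widehat D^*f(x)(u)$. Since $t>\rho$, we may use $t-\rho$ in the definition of $p_0(x-\rho u)$ to get $p_0(x-\rho u)\le p_0(x)-c\rho$. By the convexity of $p$,

$$
\rho\langle u^*,u\rangle\le p(x-\rho u)-p(x)<p_0(x-\rho u)-p_0(x)+c\rho\le0.
$$

Thus (i) fails.

(ii) $\Rightarrow$ (i): Let $f$ be monotone and $u^*\in\widehat D^*f(x)(u)$. Translating the graph, we may assume that $x=0$ and $f(0)=0$. Then $\langle f(h),h\rangle\ge0$ for all $h$. For $t>0$ we choose a point $h=h_t$ such that, with $k=f(h)$,

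$$
\langle k-tu^*,h+tu\rangle\le0\qquad\text{and}\qquad\|h\|+\|k\|=O(t)\ \text{ as }t\downarrow0. \tag{3.6}
$$

If $f$ is locally Lipschitz, take $h=-tu$. If $X$ is a Hilbert space, use Lemma 3.3 to solve $h+k=t(u^*-u)$. Then $k-tu^*=-(h+tu)$ and $\|h\|^2+\|k\|^2\le\|h+k\|^2=t^2\|u^*-u\|^2$, so (3.6) holds again.

Expand the inequality in (3.6), drop the term $\langle k,h\rangle\ge0$ and divide by $t$. Together with (2.1), this gives

$$
-t\langle u^*,u\rangle\le\langle u^*,h\rangle-\langle k,u\rangle\le o(t).
$$

Therefore $\langle u^*,u\rangle\ge0$. ∎

**Remark 3.4.** The Asplund property is used exactly once, to choose the point $z$ in Step 1 of Lemma 3.2. In particular, the proof of (ii) $\Rightarrow$ (i) for locally Lipschitz mappings works in every Banach space.

## References

1. N. H. Chieu and N. Q. Huy, Second-order subdifferentials and convexity of real-valued functions, *Nonlinear Anal.*, **74** (2011), 154-160.
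2. N. H. Chieu, G. M. Lee, B. S. Mordukhovich and T. T. A. Nghia, Coderivative characterizations of maximal monotonicity for set-valued mappings, arXiv:1501.00307.
3. N. H. Chieu and N. T. Q. Trang, Coderivative and monotonicity of continuous mappings, *Taiwanese J. Math.*, **16** (2012), 353-365.
4. M. Cúth and M. Fabian, Separable reduction of Fréchet subdifferentiability in Asplund spaces, arXiv:1505.07604.
5. R. Deville, G. Godefroy and V. Zizler, A smooth variational principle with applications to Hamilton-Jacobi equations in infinite dimensions, *J. Funct. Anal.*, **111** (1993), 197-212.
6. I. Ekeland, On the variational principle, *J. Math. Anal. Appl.*, **47** (1974), 324-353.
7. M. Fabian, Subdifferentiability and trustworthiness in the light of a new variational principle of Borwein and Preiss, *Acta Univ. Carolin. Math. Phys.*, **30** (1989), no. 2, 51-56.
8. M. Fabian, J. Kąkol and A. Leiderman, A survey on the Asplund property for spaces $C(X)$ of continuous functions, arXiv:2609.23167.
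9. V. V. Gorokhovik, Minimal convex majorants of functions and Demyanov-Rubinov super(sub)differentials, arXiv:1801.01282.
10. G. J. Minty, Monotone (nonlinear) operators in Hilbert space, *Duke Math. J.*, **29** (1962), 341-346.
11. B. S. Mordukhovich, *Variational Analysis and Generalized Differentiation*, Vol. I: Basic Theory, Springer, Berlin, 2006.
12. B. S. Mordukhovich and Y. Shao, Nonsmooth sequential analysis in Asplund spaces, *Trans. Amer. Math. Soc.*, **348** (1996), 1235-1280.
13. I. Namioka and R. R. Phelps, Banach spaces which are Asplund spaces, *Duke Math. J.*, **42** (1975), 735-750.
14. R. R. Phelps, *Convex Functions, Monotone Operators and Differentiability*, 2nd ed., Lecture Notes in Math., 1364, Springer, Berlin, 1993.
15. R. A. Poliquin and R. T. Rockafellar, Tilt stability of a local minimum, *SIAM J. Optim.*, **8** (1998), 287-299.
16. R. T. Rockafellar and R. J.-B. Wets, *Variational Analysis*, Springer, Berlin, 1998.
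17. S. Simons and C. Zălinescu, A new proof for Rockafellar's characterization of maximal monotone operators, *Proc. Amer. Math. Soc.*, **132** (2004), 2969-2972.
18. D. Zagrodny, Approximate mean value theorem for upper subderivatives, *Nonlinear Anal.*, **12** (1988), 1413-1428.
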